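# A SHORT PROOF OF THE CHAIN RULE FOR GENERALIZED SIMPLEX GRADIENTS AND OF ITS ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020, Hare and Jarry-Bolduc proved a chain rule for generalized simplex gradients and bounded the error of the gradient approximation that it suggests [*SIAM J. Optim.*, 30 (2020), pp. 853–884]. Their error analysis estimates the inner Jacobian and the outer gradient separately. We give a shorter, self-contained proof that estimates neither. The product of the two factors contains an orthogonal projector, which reduces the error to two Taylor remainders. For functions with Lipschitz gradients and a sample set whose differences span the domain, the resulting bound implies the original one and needs no rank condition on the image of the sample set. The error bounds for products, quotients, and powers are special cases.

**Key words.** simplex gradient, chain rule, error bound, orthogonal projector

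**AMS subject classifications.** 65D25, 90C56

## 1. Introduction.

Derivative-free optimization (DFO) deals with problems in which an algorithm can obtain function values but not derivatives. A common substitute for the gradient is the simplex gradient, the slope of an affine function fitted to sampled values. Its accuracy is treated in the books of Kelley [8] and of Conn, Scheinberg, and Vicente [2].

When an objective is assembled from several blackboxes, one may approximate each gradient and combine the results by the rules of calculus. In 2015, Regis studied sums, products, and quotients of simplex gradients [10]. In 2017, Hare analyzed compositions of convex functions with fully linear models [3]. In 2020, Hare and Jarry-Bolduc obtained product, quotient, power, and chain rules for arbitrary sample sets [4]. Each is the classical formula plus a correction term. Under smoothness and rank assumptions, they also bounded the error of the approximations obtained by dropping the corrections. Later work treats centred simplex gradients [5], Hessians [6], and general surrogate models [1]; see also [7].

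The purpose of this paper is to simplify the proof of the main result of [4]. That paper does not designate a single main theorem. We take it to be the most general rule, the chain rule, together with its error bound [4, Theorems 15 and 38]. We also prove the product, quotient, and power rules and their error bounds, so every theorem of [4] is covered.

The main saving is in the error bound. The proof in [4] combines three estimates: the error of the outer simplex gradient, the error of the inner simplex Jacobian, and the norm of that Jacobian. The first two rely on an error bound imported from [10]. We replace all three by one identity, equation (7), whose two terms are controlled directly by Taylor's formula. The argument uses fewer hypotheses and gives a bound at least as strong. The calculus identities themselves were already elementary, and for them we only shorten the algebra and remove the inductions.

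Both ingredients have precedents. Applying a pseudoinverse to a vector of Taylor remainders is the standard way to analyze a single simplex gradient [2, 8, 10]. In work on ensemble smoothers, Raanes, Evensen, and Stordal observed that chaining two least-squares linearizations introduces a projector that is absent from direct regression [9, section 3.6.3]. Our contribution is to use that projector to prove the error bound. The proof in [4] is the only earlier proof of this bound known to us, although we have not been able to consult the full texts of [1, 7].

Section 2 fixes notation and states the main theorem. Sections 3 and 4 prove the calculus identities, and section 5 proves the error bounds. Section 6 concludes. The proof of the main theorem does not use section 3.

## 2. Generalized simplex gradient.

Vectors carry the Euclidean norm and matrices the induced norm. The closed ball with centre $x$ and radius $\Delta$ is $B(x,\Delta)$. For an ordered set $\mathcal X=\langle x_0,\dots,x_k\rangle$ in $\mathbb R^d$, with $k\ge1$ and repetitions allowed, and a real-valued function $\varphi$, let

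$$
S(\mathcal X):=\begin{bmatrix}x_1-x_0&\cdots&x_k-x_0\end{bmatrix},\qquad
\delta_\varphi(\mathcal X):=\big(\varphi(x_i)-\varphi(x_0)\big)_{i=1}^k\in\mathbb R^k,
$$

and let $\Delta_{\mathcal X}:=\max_i\|x_i-x_0\|$.

We write $M^\dagger$ for the Moore–Penrose pseudoinverse of $M$. Two of its defining equations are $MM^\dagger M=M$ and $(MM^\dagger)^T=MM^\dagger$. They show that $MM^\dagger$ is symmetric and idempotent, hence an orthogonal projector. The first also gives $M^\dagger M=I$ when $M$ has full column rank.

**Definition 1** (generalized simplex gradient [4, 10]). *The generalized simplex gradient of $\varphi$ on $\mathcal X$ is*

$$\nabla_s\varphi(\mathcal X):=\big(S(\mathcal X)^T\big)^\dagger\delta_\varphi(\mathcal X).$$

Throughout, we abbreviate $A:=(S(\mathcal X)^T)^\dagger$. For any ordered set $\mathcal Z$ with $\Delta_{\mathcal Z}>0$, we put

$$\kappa(\mathcal Z):=\Delta_{\mathcal Z}\big\|\big(S(\mathcal Z)^T\big)^\dagger\big\|.$$

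This is the quantity written $\|(\widehat S(\mathcal Z)^T)^\dagger\|$ in [4].

The only analytic estimate we need is the usual bound on a Taylor remainder.

**Lemma 2** (Taylor remainders). *Let $\varphi$ be differentiable on an open set containing $B(x_0,\Delta_{\mathcal X})$, and let $\nabla\varphi$ be $L$-Lipschitz on this ball. Then*

$$\big\|\delta_\varphi(\mathcal X)-S(\mathcal X)^T\nabla\varphi(x_0)\big\|\le\frac{\sqrt k}{2}L\Delta_{\mathcal X}^2 .$$

*Proof.* With $s=x_i-x_0$, the $i$th of the $k$ entries is $\int_0^1 s^T\big(\nabla\varphi(x_0+ts)-\nabla\varphi(x_0)\big)\,dt$. Its absolute value is at most $L\|s\|^2/2$. ∎

### 2.1. Review of Hare and Jarry-Bolduc's results.

Except in section 3, let $f:\mathbb R^p\to\mathbb R$ and $g=(g_1,\dots,g_p)^T:\mathbb R^d\to\mathbb R^p$, and let

$$\mathcal Y:=g(\mathcal X)=\langle g(x_0),\dots,g(x_k)\rangle .$$

The *generalized simplex Jacobian* $\mathbf J_sg(\mathcal X)$ is the $p\times d$ matrix with rows $\nabla_sg_j(\mathcal X)^T$. The *generalized simplex chain gradient* is

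$$\nabla_{sc}(f\circ g)(\mathcal X):=\big(\mathbf J_sg(\mathcal X)\big)^T\nabla_sf(\mathcal Y).$$

**Assumption 3.** *The matrix $S(\mathcal X)$ has full row rank. Each $g_j$ is differentiable on an open set containing $B(x_0,\Delta_{\mathcal X})$, and $\nabla g_j$ is $L_{\nabla g_j}$-Lipschitz on this ball. The function $f$ is differentiable on an open set containing $B(g(x_0),\Delta_{\mathcal Y})$, and $\nabla f$ is $L_{\nabla f}$-Lipschitz on this ball.*

The theorem to be proved is the following.

**Theorem 4** (chain rule and error bound [4, Theorems 15 and 38]).

(i) *For all $f$, $g$, and $\mathcal X$, we have $\nabla_s(f\circ g)(\mathcal X)=\nabla_{sc}(f\circ g)(\mathcal X)-E_{f\circ g}$, where*

$$E_{f\circ g}=A\Big(S(\mathcal Y)^T\big(S(\mathcal Y)^T\big)^\dagger-I_k\Big)\delta_f(\mathcal Y).$$

(ii) *Let Assumption 3 hold, let $S(\mathcal Y)$ have full row rank, and let each $g_j$ be $L_{g_j}$-Lipschitz on $B(x_0,\Delta_{\mathcal X})$. Put $L_{g_*}=\max_jL_{g_j}$, $L_{\nabla g_*}=\max_jL_{\nabla g_j}$, and $\Delta_*=\max\{\Delta_{\mathcal X},\Delta_{\mathcal Y}\}$. Define*

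$$\varepsilon_{sc}:=\frac{\sqrt k\,p}{2}\Big(\sqrt k\,L_{g_*}L_{\nabla f}\,\kappa(\mathcal Y)+\|\nabla f(g(x_0))\|\,L_{\nabla g_*}\Big)\kappa(\mathcal X)\Delta_* .$$

*Then*

$$\|\nabla_{sc}(f\circ g)(\mathcal X)-\nabla(f\circ g)(x_0)\|\le\varepsilon_{sc}.$$

In [4], the Lipschitz conditions are imposed on open sets containing the balls, which implies the conditions above. We prove part (i) in section 4 and part (ii) in section 5.1.

## 3. Product, quotient, and power rules.

In this section all functions are real-valued, $\mathcal X$ is arbitrary, and we omit it from the notation. Let $\delta_{f|g}$ be the entrywise product of $\delta_f$ and $\delta_g$, and let $0^0=1$. The five parts of the next proposition are, in order, Theorem 5, Proposition 8, Corollary 6, Theorem 11, and Proposition 13 of [4].

**Proposition 5** (algebraic rules). *Let $a=f(x_0)$ and $b=g(x_0)$, and let $n$ be a positive integer.*

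(i) $\nabla_s(fg)=a\nabla_sg+b\nabla_sf+A\delta_{f|g}$.

(ii) *With $w_j=\prod_{l\ne j}f_l(x_0)$,*

$$\nabla_s(f_1\cdots f_n)=\sum_{j=1}^n w_j\nabla_sf_j+A\Big(\delta_{f_1\cdots f_n}-\sum_{j=1}^n w_j\delta_{f_j}\Big).$$

(iii) $\nabla_sf^n=na^{n-1}\nabla_sf+A\sum_{j=1}^{n-1}a^{n-1-j}\delta_{f|f^j}$.

(iv) *If $g$ has no zero in $\mathcal X$, then*

$$\nabla_s(f/g)=\frac{b\nabla_sf-a\nabla_sg}{b^2}-\frac1bA\delta_{(f/g)|g}.$$

(v) *If $f$ has no zero in $\mathcal X$, then*

$$\nabla_sf^{-n}=-na^{-n-1}\nabla_sf-a^{-n}A\Big(n\delta_{f^{-1}|f}-\sum_{j=1}^{n-1}a^{1+j}\delta_{f^{-1}|f^{-j}}\Big).$$

*Proof.* In (ii), the two sums cancel by Definition 1. For (i) and (iii), put $u=f(x_i)$ and $z=g(x_i)$. Then

$$
\begin{aligned}
uz-ab&=a(z-b)+b(u-a)+(u-a)(z-b),\\
u^n-a^n&=(u-a)\sum_{j=0}^{n-1}a^{n-1-j}u^j=na^{n-1}(u-a)+\sum_{j=1}^{n-1}a^{n-1-j}(u-a)(u^j-a^j).
\end{aligned}
$$

Stack each identity over $i=1,\dots,k$ and multiply by $A$.

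The last two parts follow by the substitutions used in [4]. Part (i), applied to $f/g$ and $g$, reads

$$\nabla_sf=(a/b)\nabla_sg+b\nabla_s(f/g)+A\delta_{(f/g)|g},$$

which rearranges to (iv). For (v), apply (iii) to $f^{-1}$ and substitute $\nabla_sf^{-1}=-a^{-2}\nabla_sf-a^{-1}A\delta_{f^{-1}|f}$, which is a case of (iv). ∎

## 4. Chain rule.

We return to the composition $f\circ g$. Define

$$G:=S(\mathcal Y)^T\in\mathbb R^{k\times p},\qquad P:=GG^\dagger .$$

Whatever the rank of $G$, the matrix $P$ is the orthogonal projector onto its range. In particular,

$$PG=G,\qquad\|P\|\le1. \tag{1}$$

The $j$th column of $G$ is $\delta_{g_j}(\mathcal X)$, so $(\mathbf J_sg(\mathcal X))^T=AG$. Since $\nabla_sf(\mathcal Y)=G^\dagger\delta_f(\mathcal Y)$, we obtain

$$\nabla_{sc}(f\circ g)(\mathcal X)=AP\,\delta_f(\mathcal Y). \tag{2}$$

*Proof of Theorem 4(i).* As $\delta_{f\circ g}(\mathcal X)=\delta_f(\mathcal Y)$, Definition 1 gives

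$$\nabla_s(f\circ g)(\mathcal X)=A\,\delta_f(\mathcal Y). \tag{3}$$

Subtract (3) from (2). ∎

Thus $E_{f\circ g}=0$ whenever $\delta_f(\mathcal Y)$ lies in the range of $G$. This happens if $G$ has rank $k$, and also if $f$ is affine. These two cases contain [4, Corollary 16 and Proposition 35].

## 5. Generalized simplex calculus gradient.

In (2), the matrix $G^\dagger$ occurs only inside the projector $P$. We leave it there, so that neither its norm nor the accuracy of $\nabla_sf(\mathcal Y)$ enters the error estimate.

### 5.1. Chain rule.

**Theorem 6** (error bound for $\nabla_{sc}(f\circ g)$). *Let Assumption 3 hold, and let $v=\nabla f(g(x_0))$. Define*

$$\varepsilon:=\frac{\sqrt k}{2}\,\|A\|\Big(L_{\nabla f}\,\Delta_{\mathcal Y}^2+\Delta_{\mathcal X}^2\sum_{j=1}^p|v_j|L_{\nabla g_j}\Big). \tag{4}$$

*Then*

$$\|\nabla_{sc}(f\circ g)(\mathcal X)-\nabla(f\circ g)(x_0)\|\le\varepsilon. \tag{5}$$

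*Proof.* Let $h=\sum_jv_jg_j$. Its gradient is Lipschitz on $B(x_0,\Delta_{\mathcal X})$ with constant $\sum_j|v_j|L_{\nabla g_j}$. By linearity and the classical chain rule,

$$\delta_h(\mathcal X)=Gv,\qquad\nabla h(x_0)=\nabla(f\circ g)(x_0). \tag{6}$$

We have $PG=G$ by (1), and $AS(\mathcal X)^T=I_d$ because $S(\mathcal X)$ has full row rank. Hence (2) and (6) give

$$
\begin{aligned}
&\nabla_{sc}(f\circ g)(\mathcal X)-\nabla(f\circ g)(x_0)\\
&\qquad=AP\big[\delta_f(\mathcal Y)-Gv\big]+A\big[\delta_h(\mathcal X)-S(\mathcal X)^T\nabla h(x_0)\big].
\end{aligned}\tag{7}
$$

The first bracket is the vector of Taylor remainders of $f$ on $\mathcal Y$, and the second is that of $h$ on $\mathcal X$. Lemma 2 and $\|P\|\le1$ yield (5). ∎

It remains to compare the constants.

*Proof of Theorem 4(ii).* Insert $\Delta_{\mathcal Y}\le\sqrt p\,L_{g_*}\Delta_{\mathcal X}$ and $\sum_j|v_j|\le\sqrt p\,\|v\|$ into (4) to get

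$$\varepsilon\le\frac{\sqrt{kp}}{2}\big(L_{g_*}L_{\nabla f}+\|v\|L_{\nabla g_*}\big)\kappa(\mathcal X)\Delta_* . \tag{8}$$

The matrix $G$ has full column rank, and its $k$ rows have norm at most $\Delta_{\mathcal Y}$. Therefore

$$1=\|G^\dagger G\|\le\|G^\dagger\|\sqrt k\,\Delta_{\mathcal Y}=\sqrt k\,\kappa(\mathcal Y).$$

So (8) gives $\varepsilon\le\varepsilon_{sc}/\sqrt p\le\varepsilon_{sc}$, and Theorem 6 finishes the proof. ∎

The main theorem is now proved. The rank of $S(\mathcal Y)$ was used only to put the bound in its published form. Example 7 shows that (5) can hold with equality. Example 8 shows what is lost by estimating the two factors of $\nabla_{sc}$ separately.

*Example 7.* Let $p=1$, $k=d$, $t>0$, and $\alpha,\beta\ge0$, and write $\mathbf 1$ for the vector of ones. Take

$$g(x)=\mathbf 1^Tx+\tfrac\beta2\|x\|^2,\qquad f(y)=y+\tfrac\alpha2y^2,\qquad\mathcal X=\langle0,te_1,\dots,te_d\rangle .$$

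Then $A=I_d/t$, $\Delta_{\mathcal Y}=t+\beta t^2/2$, $G=\Delta_{\mathcal Y}\mathbf 1$, and $P\mathbf 1=\mathbf 1$. The true gradient at $0$ is $\mathbf 1$. By (2), the error vector is

$$\frac{\alpha\Delta_{\mathcal Y}^2+\beta t^2}{2t}\,\mathbf 1 .$$

With $v=1$, $L_{\nabla f}=\alpha$, and $L_{\nabla g_1}=\beta$, its norm is exactly $\varepsilon$.

*Example 8.* Take $g(x)=(x,x^2)^T$, $f(y)=\|y\|^2/2$, and $\mathcal X=\langle0,t,-t\rangle$ with $0<t<1/2$. Here $v=0$, $L_{\nabla f}=L_{g_*}=1$, $\|A\|=1/(\sqrt2\,t)$, and $\Delta_{\mathcal Y}^2=t^2(1+t^2)$. The columns of $G$ are orthogonal with norms $\sqrt2\,t$ and $\sqrt2\,t^2$, so $\|G^\dagger\|=1/(\sqrt2\,t^2)$. All hypotheses of Theorem 4(ii) hold, and

$$\varepsilon_{sc}=1+t^2,\qquad\varepsilon=\frac t2(1+t^2).$$

Only the second bound tends to zero with $t$. Indeed, the outer factor $\nabla_sf(\mathcal Y)=\big(0,(1+t^2)/2\big)^T$ does not converge to $\nabla f(0)=0$.

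### 5.2. Product, quotient, and power rules.

Dropping the correction terms in Proposition 5 gives the approximations called $\nabla_{sp}$ and $\nabla_{sq}$ in [4]. Each has the form $\sum_jw_j\nabla_sg_j(\mathcal X)$, and the corresponding true gradient is $\sum_jw_j\nabla g_j(x_0)$ with the same weights. Since Theorem 6 places no rank condition on $\mathcal Y$, it covers all of them.

**Corollary 9.** *Let $\mathcal X$ and $g$ be as in Assumption 3, and let $w\in\mathbb R^p$. Then*

$$\Big\|\sum_{j=1}^pw_j\nabla_sg_j(\mathcal X)-\sum_{j=1}^pw_j\nabla g_j(x_0)\Big\|\le\frac{\sqrt k}{2}\Big(\sum_{j=1}^p|w_j|L_{\nabla g_j}\Big)\kappa(\mathcal X)\Delta_{\mathcal X}.$$

*Proof.* Apply Theorem 6 to $f(y)=w^Ty$. Then $v=w$ and $L_{\nabla f}=0$, and (1) and (2) give $\nabla_{sc}(f\circ g)(\mathcal X)=APGw=AGw=\sum_jw_j\nabla_sg_j(\mathcal X)$. ∎

The weights in Table 1 recover the published bounds with exactly their constants.

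**Table 1.** *Special cases of Corollary 9, where $c_j=g_j(x_0)$.*

| Function | Weights | Bound recovered |
|---|---|---|
| $g_1$ | $w_1=1$ | [10, Proposition 7] |
| $g_1\cdots g_p$ | $w_j=\prod_{l\ne j}c_l$ | [4, Theorem 20 and Proposition 25] |
| $g_1^n$, with $n\in\mathbb Z\setminus\{0\}$ and $c_1\ne0$ if $n<0$ | $w_1=nc_1^{n-1}$ | [4, Proposition 27] |
| $g_1/g_2$, with $c_2\ne0$ | $w=(1/c_2,\,-c_1/c_2^2)^T$ | [4, Theorem 31] |

## 6. Conclusions and open directions.

By (2) and (3), the simplex chain gradient differs from the simplex gradient of the composition only in that the function differences are first projected orthogonally. Subtracting the two formulas proves the chain rule of [4]. The projector fixes the linear term $Gv$ and does not enlarge the remainder, and this proves the error bound. Under Assumption 3, the bound holds regardless of the rank or conditioning of $S(g(\mathcal X))$. This is useful because an algorithm chooses $\mathcal X$ but has no direct control over the geometry of $g(\mathcal X)$.

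We have not treated the centred chain gradient of [5]. There the inner Jacobian uses centred differences of $g$, while the outer sample directions are forward differences, so the projector in (2) does not arise in the same way. It would be interesting to know whether a similar argument applies to it.
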